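# The Supplier's Profit from Poisson Discounts under Lévy Demand

Claude

*Autonomous unpublished manuscript*

**Abstract.** This study examines the supplier's side of the inventory model of Pérez, Yamazaki and Zhang, in which a buyer orders at a regular price at any time and at a lower price at Poisson arrival times. Demand is a non-monotone spectrally positive Lévy process with an exponential moment. The supplier commits to the two prices and the arrival rate, and discounts the future at the buyer's rate. We prove that, if the backorder cost is linear, no such offer earns more than the best constant price. This holds for every demand process in the class, every convex non-decreasing holding cost and every initial inventory. The proof uses scale functions to construct an explicit lottery over constant prices. Linearity cannot be dropped. For every demand process in the class, discounts are strictly more profitable for some nearly quadratic cost and some initial inventory. For a class of demands with exponentially tempered jumps, the ratio of the two profits is unbounded over convex costs.

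AMS 2020 Subject Classifications: 60G51, 93E20, 90B05, 91B24.

Keywords: inventory models; random discounts; monopoly pricing; Lévy processes; scale functions

## 1. Introduction

Many suppliers post a list price and undercut it from time to time without warning. Their customers respond by stocking up during a deal and by letting inventory run lower in the hope of the next one. The first response brings sales forward, while the second postpones them and displaces sales at the list price. It is therefore unclear whether the supplier gains.

Inventory models with random deals, such as [9, 14], take the prices as given and solve the buyer's problem. Pérez, Yamazaki and Zhang [16] did so for spectrally positive Lévy demand and a convex inventory cost. They showed that a hybrid barrier policy is optimal: regular orders keep the inventory above a level $a$, and each deal is used to raise it to a level $b>a$. We ask whether a supplier who anticipates this response should offer the deals at all.

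### 1.1. Our model

We keep the buyer of [16] and add a supplier with a constant unit cost. The supplier commits to a regular price, a discounted price and a Poisson rate of deals. Both parties are risk neutral and have the same discount rate. The benchmark is the best constant price, with no deals.

There is one buyer, there is no competitor, and the supplier holds no stock. Any gain from deals must therefore come from the dynamics of the buyer's inventory.

### 1.2. Contributions and method

Under the standing assumptions of Section 2, our main result (Theorem 5.1) states that deals never raise the supplier's profit when the backorder cost is linear and the holding cost is convex and non-decreasing. No shape condition is placed on the Lévy measure, and the profit from a constant price need not be unimodal in that price. The analysis has four steps.

1. The profit is split into the contributions of individual units, which are computed using scale functions.
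2. A random barrier is selected. It is built from the function $\Theta$ that appears in [16] as a normalizing factor, which we read as a distribution function.
3. Each unit is shown to earn at least as much when the supplier draws this barrier once and charges the corresponding constant price forever.
4. The conclusion is shown to fail for general convex costs. It fails for every demand process at some nearly quadratic cost and initial inventory (Theorem 5.2), by an unbounded factor for certain tempered jumps (Theorem 5.4), and in an example with the cost $f(x)=x^2$ (Proposition 6.1).

The main difficulty is in step 3 when $b>0$, that is, when deals induce the buyer to carry positive stock. Such deals can sell units that no profitable constant price would have sold, so the comparison cannot be made path by path.

### 1.3. Literature review

Deals have been explained as a transfer of holding costs to customers [5], as an outcome of competition [12], and as discrimination between retailers with different holding costs [6]. These motives are absent here.

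Our question is closer to the pricing of durable goods, since each unit of inventory acts like a customer whose valuation moves with demand. Stokey [18] found that a constant price is optimal in a basic model with fixed valuations. Garrett [8] showed that optimal prices fluctuate when buyers arrive over time and their valuations change at random. Dilmé and Garrett [7] derived random discounts from risk aversion.

The closest result known to us is that of Bergemann and Strack [4]. They showed that a posted price is the optimal stationary mechanism when valuations follow a geometric Brownian motion. Their class of mechanisms is wider than ours, but their valuations do not jump. Proposition 5.3 adapts their argument to Brownian demand and a well-stocked buyer. Theorem 5.4 shows that this proposition can fail by an unbounded factor with jumps, so Theorem 5.1 needs a different argument.

The decomposition of a singular control into stopping problems is classical [10], as are the first-order conditions in Lemma 2.1 (see [3]) and the comparison of a selling scheme with randomized posted prices [17]. The killed resolvent in Appendix A.2 is a special case of those in [13]; we derive it in the form we need. In the absence of a lower barrier, Albrecher and Ivanovs [1] related Poissonian and classical exit problems through a random shift. The buyer's problems with a single supply mode were solved in [15, 19].

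### 1.4. Outline

Section 2 formulates the problem, and Section 3 computes the profit under a hybrid barrier policy. Section 4 constructs the random barrier and proves the comparison. Section 5 proves the main theorem and examines its hypothesis. Section 6 gives an example with quadratic cost. Computations are deferred to the appendix.

## 2. Problem setting

The uncontrolled inventory is $X(t)=x-D(t)$, where the demand $D$ is a spectrally positive Lévy process. We write $\mathbb P_x$ for the law of $X$, with $\mathbb P=\mathbb P_0$, and $\mu$ for its Lévy measure. Its Laplace exponent is $\psi(s)=\log\mathbb E[e^{sX(1)}]$, with right inverse $\Phi(\cdot)$.

**Assumption 2.1.** The paths of $X$ are not monotone, and $\int_{(-\infty,-1]}e^{\theta|y|}\mu(dy)<\infty$ for some $\theta>0$.

Deals occur on the set $\mathcal T$ of arrival times of an independent Poisson process with rate $\lambda>0$. A policy $\pi$ is a pair of adapted, non-decreasing, càdlàg processes $R_c^\pi,R_p^\pi$ that vanish at time $0-$, where $R_p^\pi$ increases only on $\mathcal T$. Put $R^\pi=R_c^\pi+R_p^\pi$ and $Y^\pi=X+R^\pi$. Given $q>0$ and prices $K_c,K_p$, the buyer minimizes
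$$\mathbb E_x\Big[\int_0^\infty e^{-qt}f(Y^\pi(t))\,dt+\int_{[0,\infty)}e^{-qt}\big(K_c\,dR^\pi_c(t)+K_p\,dR_p^\pi(t)\big)\Big]$$
over the policies for which $\int e^{-qt}|f(Y^\pi(t))|dt$ and $\int e^{-qt}dR^\pi(t)$ have finite means. The supplier has unit cost $c\ge0$ and earns
$$J^\pi(x):=\mathbb E_x\Big[\int_{[0,\infty)}e^{-qt}\big((K_c-c)\,dR^\pi_c(t)+(K_p-c)\,dR_p^\pi(t)\big)\Big].$$

With $f'$ denoting the right derivative, define
$$g(y):=-f'(y)/q-c.$$

**Assumption 2.2.** The function $f$ is convex, piecewise $C^1$ and of polynomial growth, and $g(\infty)<0<g(-\infty)$.

The last condition says that supply at cost is worthwhile when the backlog is large, but not when the stock is large. Assumptions 2.1 and 2.2 hold throughout. The next one is imposed only where stated.

**Assumption 2.3** (linear backorder cost)**.** The function $f$ is affine on $(-\infty,0]$ and non-decreasing on $[0,\infty)$.

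An *offer* is a triple $(K_c,K_p,\lambda)$ with $K_c>K_p$ and $g(\infty)<K_p-c<g(-\infty)$. At a higher $K_p$ it is optimal never to order. At a lower $K_p$ the buyer wants unlimited quantities.

### 2.1. The buyer's response

Let $\mathbf e$ be an independent exponential time with rate $q$, and write $\Phi=\Phi(q)$. Under $\mathbb P$, put $I=\inf_{t\le\mathbf e}X(t)$ and $S=X(\mathbf e)-I$. By the Wiener–Hopf factorization [11, Section 8.1], $I$ and $S$ are independent, $S$ is exponential with rate $\Phi$, and
$$\mathbb E[e^{sI}]=\frac q\Phi\,\frac{s-\Phi}{\psi(s)-q},\qquad s>\Phi.\tag{2.1}$$
By Assumption 2.1, $|I|$ has an exponential moment.

For $-\infty\le a\le b$ with $b$ finite, let $B(t)=b$ on $\mathcal T$ and $B(t)=a$ elsewhere. The hybrid barrier policy $\pi^{a,b}$ has total orders and inventory
$$R(t)=\sup_{s\le t}\,(B(s)-X(s))^+,\qquad Y=X+R,$$
and the orders placed on $\mathcal T$ are the discounted ones. Define
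$$m(z):=\mathbb E_z[g(Y(\mathbf e))],\qquad J_{a,b}(x):=\mathbb E_x\Big[\int_{[0,\infty)}e^{-qt}m(B(t))\,dR(t)\Big].$$

**Lemma 2.1.**

1. For every offer there are $-\infty\le a<b$ such that $\pi^{a,b}$ is optimal, $K_p-c=m(b)$ and, if $a>-\infty$, $K_c-c=m(a)$. The resulting profit is $J_{a,b}(x)$.
2. Conversely, for finite $a\le b$, the policy $\pi^{a,b}$ is optimal at the prices $K_c=c+m(a)$ and $K_p=c+m(b)$. If $a<b$ and $m(b)>g(\infty)$, these prices form an offer.

Part 1 is the main result of [16]; see Proposition 4.3, Theorems 5.6 and 6.7, and Section 6.1 there. Part 2 is proved in Appendix A.3.

### 2.2. Constant prices

Take $a=b=v$. At the constant price $c+\ell(v)$ the buyer reflects the inventory at $v$, and the supplier earns
$$J_v(x):=\ell(v)Q(v),\qquad \ell(v):=\mathbb E[g(v+S)],\qquad Q(v):=\mathbb E[(v-x-I)^+].$$
The function $\ell$ is continuous and has the same limits as $g$ at $\pm\infty$. The benchmark profit is therefore
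$$J^*(x):=\sup_{v\in\mathbb R}J_v(x)\in(0,\infty).$$

The buyer's choice among optimal policies does not affect the comparison. Suppose that $\pi$ is optimal, and that $\pi'$ is optimal after both margins $K_c-c$ and $K_p-c$ are multiplied by $1-\varepsilon$. Adding the two optimality inequalities shows that $\pi'$ earns at least $(1-\varepsilon)J^\pi(x)$ at the new prices. Hence the supremum of the profit, over offers or over constant prices, is the same under every tie-breaking rule.

## 3. Profits under hybrid barrier replenishment policies

### 3.1. Marginal units

Let $\tau=\inf\{t\ge0:X(t)<B(t)\}$ be the time of the first order, and define
$$\Lambda_z(dy):=\mathbb P_z(\tau<\mathbf e,\ Y(\mathbf e)\in dy),\qquad G(s):=\mathbb P(s+I<0).$$
The function $G$ is non-increasing and equals $1$ on $(-\infty,0)$. For a single barrier $a=b=v$, we have $\Lambda_z=G(z-v)\,\mathbb P(v+S\in\cdot)$.

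**Lemma 3.1.** We have
$$J_{a,b}(x)=\int_x^\infty\Lambda_z(g)\,dz=\mathbb E_x[g(Y(\mathbf e))R(\mathbf e)].\tag{3.1}$$
Moreover, $J_{a,b}(x)\to J_{-\infty,b}(x)$ as $a\to-\infty$.

*Proof.* The unit with index $u\ge0$ is ordered at time $\tau_u=\inf\{t:R(t)>u\}$. This is the time $\tau$ for the path $X+u$, and $Y(\tau_u)=B(\tau_u)$. By the strong Markov property,
$$\mathbb E_x[e^{-q\tau_u}m(B(\tau_u))]=\Lambda_{x+u}(g)=\mathbb E_x[g(Y(\mathbf e));R(\mathbf e)>u].$$
Integrating over $u$ gives (3.1). We have $0\le R(\mathbf e)\le(b-\inf_{t\le\mathbf e}X(t))^+$, and $R(\mathbf e)$ does not depend on $a$ once $a$ is below this infimum. The limit follows by dominated convergence. ∎

### 3.2. Expected sales

Put $p=q+\lambda$. Let $W$ be the $p$-scale function of $X$, which vanishes on $(-\infty,0)$, is continuous on $[0,\infty)$, and has Laplace transform $1/(\psi(s)-p)$. For $u\ge0$, define
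$$\Theta(u):=1+\lambda\int_0^ue^{-\Phi s}W(s)\,ds,\qquad H(u):=e^{\Phi u}\Theta(u).$$
These are the functions $\Theta^{(q+\lambda)}(u,\Phi(q))$ and $Z^{(q+\lambda)}(u,\Phi(q))$ of [16]. We set $H=0$ on $(-\infty,0)$, and a bar denotes the integral from $0$. On $[0,\infty)$,
$$H'=\Phi H+\lambda W,\qquad H=1+\Phi\overline H+\lambda\overline W.\tag{3.2}$$

For a function $k$, write
$$\mathcal Uk(z):=\mathbb E[k(z+I)],\qquad \mathcal U_dk:=\mathcal U[k1_{(-\infty,d)}].$$
Thus $\mathcal U_dk=\mathcal Uk$ on $(-\infty,d)$, and $\mathcal U_d1(z)=G(z-d)$. Finally, using right derivatives, let
$$\eta:=\frac{\Theta'}{\Theta}=\frac{\lambda W}H,\qquad \nu:=\frac{\Theta''}{\Theta'}=\frac{W'}W-\Phi.$$

**Lemma 3.2.** We have $\mathcal UH=\frac q\Phi W$ and $\mathcal U\overline H=\frac q\Phi\overline W$. On $(0,\infty)$, the functions $\eta$ and $\overline W/W$ are non-decreasing, $\nu$ is non-increasing, and $\eta\le\Phi(p)-\Phi\le\nu$.

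The proof is in Appendix A.1. The next lemma lets us restrict attention to inventory levels below the upper barrier. We write $\tau_d^-=\inf\{t:X(t)<d\}$.

**Lemma 3.3.** Let $k$ be measurable and bounded on $(-\infty,d)$. If $\mathcal U_dk\ge0$ on $(-\infty,d)$, then $\mathcal U_dk\ge0$ on $\mathbb R$.

*Proof.* The strong Markov property gives $\mathcal U_dk(z)=\mathbb E_z[e^{-q\tau_d^-}\mathcal U_dk(X(\tau_d^-))]$. If $X$ has bounded variation, then $X(\tau_d^-)<d$ almost surely on $\{\tau_d^-<\infty\}$. Otherwise $I$ has a density, so $\mathcal U_dk$ is continuous and is also non-negative at $d$. ∎

For $r\ge0$, define
$$\kappa_r:=1-H+(\Phi+r)\overline H,\qquad \Psi_r:=\mathcal U\kappa_r=1-\frac q\Phi\big(W-(\Phi+r)\overline W\big).$$
Then $\kappa_r=1$ on $(-\infty,0)$, and (3.2) gives
$$\kappa_r(s)=r\overline H(s)-\lambda\overline W(s)=\int_0^sH(u)(r-\eta(u))\,du,\qquad s\ge0.\tag{3.3}$$

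By translation, it is enough to compute $\Lambda_z$ for the barriers $(a,b)=(0,d)$. For these barriers and a fixed depth $\beta\in[0,d]$, write
$$\phi_d(z):=\Lambda_z(\mathbb R)=\mathbb E_z[e^{-q\tau}],\qquad F_d(z):=\Lambda_z((d-\beta,\infty)).$$

**Lemma 3.4.** Let $d>0$.

1. We have $\phi_d=\mathcal U_dk$ for a bounded function $k$, and
$$\phi_d(z)=\Psi_{\eta(d)}(z)+\frac{q\,\eta(d)}\Phi\Big(\frac{\overline W(d)}{W(d)}W(z)-\overline W(z)\Big),\qquad z\le d.$$
2. We have $\mathbb E_d[e^{-q\tau};\tau\in\mathcal T,\ X(\tau)\ge d-\beta]=\kappa_{\eta(d)}(\beta)$.
3. The measure $\Lambda_z$ has no atoms, and $\Lambda_z((y,\infty))=e^{-\Phi(y-d)}\Lambda_z((d,\infty))$ for $y\ge d$.
4. For fixed $z$ and $\beta$, the functions $\phi_d(z)$ and $F_d(z)$ are locally absolutely continuous in $d\ge0$ and $d\ge\beta$, respectively. They satisfy $\phi_0=G$, $F_\beta=\phi_\beta$ and, for almost every $d$,
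$$\partial_d[H(d)\phi_d(z)]=H(d)\big[\eta(d)G(z-d)+\Phi\,\mathcal U_d\kappa_{\eta(d)}(z)\big],\tag{3.4}$$
$$\partial_d[H(d)F_d(z)]=H(d)\big[\eta(d)+\Phi\,\kappa_{\eta(d)}(\beta)\big]G(z-d).\tag{3.5}$$

The proof is in Appendix A.2.

## 4. Selection of a random barrier

The results of this section do not involve the cost $f$. For $d\ge0$, let $A_d$ be a random variable, independent of everything else, with values in $[0,d]$ and
$$\mathbb P(A_d\le u)=\frac{\Theta(u)}{\Theta(d)}=\exp\Big(-\int_u^d\eta(s)\,ds\Big),\qquad 0\le u\le d.\tag{4.1}$$
Accordingly, the measure $\Theta(du)$ includes a unit atom at zero. We first show that reflection at $A_d$ sells each unit at least as early, in discounted terms, as the hybrid policy does.

**Proposition 4.1.** For $d\ge0$ and $z\in\mathbb R$, we have $\phi_d(z)\le\mathbb E[G(z-A_d)]$.

*Proof.* Since $\Theta(d)=e^{-\Phi d}H(d)$, equation (3.4) gives
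$$\partial_d[\Theta(d)\phi_d(z)]=\Theta'(d)G(z-d)-\Phi\,\Theta(d)\big[\phi_d(z)-\mathcal U_d\kappa_{\eta(d)}(z)\big].$$
For $z<d$, the last bracket is non-negative by Lemma 3.4(1) and the monotonicity of $\overline W/W$. By Lemma 3.3, it is non-negative for all $z$. Now integrate in $d$, starting from $\phi_0=G$. ∎

Earlier sales do not by themselves give a higher profit. Under Assumption 2.3, a positive barrier corresponds to a price below cost. We therefore shift the random barrier down until it lies below a prescribed level $y$.

**Theorem 4.2.** Let $-\infty<a<b$ and $y\ge a$. Define
$$V:=a+\big(A_{b-a}-(b-y)^+\big)^+,\qquad \widetilde\Lambda_z:=\mathbb E[G(z-V);\,V+S\in\cdot\,].$$
Then, for all $z\in\mathbb R$,
$$\Lambda_z((y',\infty))\ge\widetilde\Lambda_z((y',\infty)),\qquad y'\ge y,\tag{4.2}$$
$$\Lambda_z((-\infty,y])\le\widetilde\Lambda_z((-\infty,y]).\tag{4.3}$$

In the proof we take $(a,b)=(0,d)$. Since $V\le y\wedge d$,
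$$\widetilde\Lambda_z((y',\infty))=\mathbb E[e^{-\Phi(y'-V)}G(z-V)],\qquad y'\ge y.\tag{4.4}$$

### 4.1. Proof of (4.2)

The right-hand side of (4.4) increases with $V$, and $V$ increases with $y$. It is therefore enough to take $y'=y$. By Lemma 3.4(3), we may also assume that $y=d-\beta$ with $\beta\in[0,d]$.

For $u\ge\beta$, we have $\kappa_{\eta(u)}(\beta)\ge0$ by (3.3) and Lemma 3.2. Also $\phi_\beta\ge G$, because $\tau\le\tau_0^-$. Integrating (3.5) gives
$$H(d)F_d(z)\ge H(\beta)G(z)+\int_\beta^de^{\Phi u}G(z-u)\Theta'(u)\,du\ge\int_{[0,d]}e^{\Phi(u\vee\beta)}G(z-(u-\beta)^+)\,\Theta(du).$$
After division by $H(d)=e^{\Phi d}\Theta(d)$, the right-hand side is (4.4) with $y'=y$. ∎

### 4.2. Proof of (4.3)

If $y\ge d$, then $V=A_d$, and (4.3) follows by subtracting (4.2) from Proposition 4.1. Suppose now that $y=d-\beta$ with $0<\beta\le d$. Define
$$\Xi_r(z):=\Psi_r(z)-\kappa_r(\beta),$$
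which is affine in $r$.

**Lemma 4.3.** If $v\ge z\vee\beta$ and $\eta(v)\le r\le\nu(v)$, then $\Xi_r(z)\le G(z\wedge\beta)$.

*Proof.* By Lemma 3.2, we have $\eta\le r\le\nu$ on $(0,v]$. Hence $\kappa_r$ is non-negative and non-decreasing on $[0,v]$. The function $\Psi_r$ is non-increasing there, since $\Psi_r'=-\frac q\Phi(\nu-r)W$.

If $z<0$, then $\Xi_r(z)=1-\kappa_r(\beta)\le1=G(z)$. Otherwise, with $u=z\wedge\beta$,
$$\Xi_r(z)\le\Psi_r(u)-\kappa_r(u)=G(u)+\mathbb E[\kappa_r(u+I);u+I\ge0]-\kappa_r(u)\le G(u).\qquad∎$$

For $v>\beta$, define
$$L_v(z):=\mathcal U_v\kappa_{\eta(v)}(z)-\kappa_{\eta(v)}(\beta)G(z-v),\qquad \Sigma_v(z):=\int_{[0,v]}G(z-(u-\beta)^+)\,\Theta(du).$$

**Lemma 4.4.** For $v>\beta$ and $z\in\mathbb R$, we have $\Theta(v)L_v(z)\le\Sigma_v(z)$.

*Proof.* Both sides have the form $\mathcal U_vk(z)$. By Lemma 3.3, we may assume that $z<v$, in which case $L_v(z)=\Xi_{\eta(v)}(z)$.

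(i) Suppose that $z\le\beta$. Lemma 4.3 gives $\Theta(v)L_v(z)\le\Theta(v)G(z)\le\Sigma_v(z)$.

(ii) Suppose that $\beta<z<v$. We vary the upper barrier $u$ over $[z,v]$. Since $\Xi_r$ is affine in $r$,
$$\Theta(u)\Xi_{\eta(u)}=\Theta(u)\Xi_0+\Theta'(u)(\Xi_1-\Xi_0).$$
This is absolutely continuous in $u$. By Lemma 4.3, for almost every $u\in[z,v]$,
$$\partial_u\big[\Theta(u)\Xi_{\eta(u)}(z)\big]=\Theta'(u)\Xi_{\nu(u)}(z)\le\Theta'(u)G(\beta)\le\Theta'(u)G(z-u+\beta)=\partial_u\Sigma_u(z).$$
It remains to prove the inequality at $u=z$, namely
$$\Xi_{\eta(z)}(z)\le\mathbb E[G(z-(A_z-\beta)^+)].\tag{4.5}$$

Apply parts 1 and 2 of Lemma 3.4 to the barriers $(0,z)$. They give
$$\Xi_{\eta(z)}(z)=\mathbb E_z\big[e^{-q\tau};\ \tau\notin\mathcal T\text{ or }X(\tau)<z-\beta\big].$$
On this event, $\tau$ is also the time of the first order for the barriers $(0,z-\beta)$. Proposition 4.1 therefore yields
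$$\Xi_{\eta(z)}(z)\le\phi_{z-\beta}(z)\le\mathbb E[G(z-A_{z-\beta})].$$
Since $\eta$ is non-decreasing, (4.1) gives, for $0\le u\le z-\beta$,
$$\mathbb P((A_z-\beta)^+\le u)=e^{-\int_{u+\beta}^z\eta}\le e^{-\int_u^{z-\beta}\eta}=\mathbb P(A_{z-\beta}\le u).$$
Because $G(z-\cdot)$ is non-decreasing, (4.5) follows. ∎

To finish the proof, subtract (3.5) from (3.4) and integrate from $\beta$ to $d$. Lemma 4.4 and Fubini's theorem give
$$
\begin{aligned}
H(d)\Lambda_z((-\infty,y])&=\int_\beta^d\Phi e^{\Phi v}\Theta(v)L_v(z)\,dv\le\int_\beta^d\Phi e^{\Phi v}\Sigma_v(z)\,dv\\
&=\int_{[0,d]}\big(e^{\Phi d}-e^{\Phi(u\vee\beta)}\big)G(z-(u-\beta)^+)\,\Theta(du).
\end{aligned}
$$
After division by $H(d)$, the last expression is $\mathbb E[(1-e^{-\Phi(y-V)})G(z-V)]=\widetilde\Lambda_z((-\infty,y])$. ∎

## 5. Optimality of a constant price

We can now prove the main result.

**Theorem 5.1.** Suppose that Assumptions 2.1–2.3 hold. For every $x\in\mathbb R$, no offer earns more than $J^*(x)$. More precisely, if $-\infty<a<\min(b,0)$, then
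$$J_{a,b}(x)\le\mathbb E[J_V(x)]\quad\text{for all }x\in\mathbb R,\qquad\text{where } V=a+(A_{b-a}-b^+)^+.\tag{5.1}$$

*Proof.* The function $g$ equals a constant $g_0>0$ on $(-\infty,0)$, and it is non-positive and non-increasing on $[0,\infty)$. Let $\omega$ be the measure on $[0,\infty)$ with $\omega([0,y])=-g(y)$. Since $\Lambda_z$ has no atoms,
$$\Lambda_z(g)=g_0\,\Lambda_z((-\infty,0])-\int_{[0,\infty)}\Lambda_z((y',\infty))\,\omega(dy').$$
The same formula holds for $\widetilde\Lambda_z$. Theorem 4.2 with $y=0$ gives
$$\Lambda_z(g)\le\widetilde\Lambda_z(g)=\mathbb E[\ell(V)G(z-V)].$$
Integrating over $z\ge x$ and using Lemma 3.1 proves (5.1). Thus $J_{a,b}(x)\le J^*(x)$ for finite $a<0$.

The limit in Lemma 3.1 extends this bound to $a=-\infty$. If $a\ge0$, then $g(Y)\le0$, so $J_{a,b}(x)\le0$. By Lemma 2.1(1) and the remark on ties in Section 2.2, these cases cover every offer. ∎

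The lottery $V$ does not depend on $x$. Hence (5.1) can be averaged over $x$, and the supplier does not need to know the initial inventory in order to replace the offer.

### 5.1. Significance of Assumption 2.3

We first show that no condition on the demand process alone can replace Assumption 2.3.

**Theorem 5.2.** Let $X$ satisfy Assumption 2.1, and let $\lambda>0$ and $\varepsilon\in(0,1)$. There are a smooth cost $f$, an initial inventory $x$ and an offer with rate $\lambda$ that earns more than $J^*(x)$. The cost can be chosen with $|f''-2|\le\varepsilon$ everywhere and $f''=2$ outside a compact interval.

*Proof.* Choose a non-zero smooth function $w\le0$ with compact support in $(0,\infty)$, and put $h=w-w'/\Phi$. Scale $w$ so that $|h'|\le\varepsilon/2$. Integration by parts gives $\mathbb E[h(v+S)]=w(v)\le0$.

Take $a=0$ and let $b\to\infty$. If a deal occurs before $\mathbf e$, then $Y(\mathbf e)\to\infty$. No deal occurs with probability $q/p$, and on that event $Y(\mathbf e)$ is conditionally exponential with rate $\Phi(p)$ under $\mathbb P_0$. Hence
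$$\mathbb E_0[h(Y(\mathbf e))]\longrightarrow\frac{q\,\Phi(p)}p\Big(1-\frac{\Phi(p)}\Phi\Big)\int_0^\infty e^{-\Phi(p)s}w(s)\,ds>0.$$
Fix $b>0$ such that $\gamma:=\mathbb E_0[h(Y(\mathbf e))]>0$.

For large $n$, take $g(y)=n-y+h(y)$ and $x=-n$, and put $\zeta=\mathbb E[X(\mathbf e)]$. The buyer orders $n$ units at time zero, so (3.1) gives
$$J_{0,b}(-n)=\mathbb E_0\big[\big(n-Y(\mathbf e)+h(Y(\mathbf e))\big)\big(n+Y(\mathbf e)-X(\mathbf e)\big)\big]=n^2+(\gamma-\zeta)n+O(1).$$
For a constant price with barrier $v\ge-n$,
$$J_v(-n)\le(n-v-\mathbb E[S])(n+v-\mathbb E[I])\le(n-\zeta/2)^2.$$
For $v=-n-s$ with $s>0$,
$$J_v(-n)\le(2n+s)\,\mathbb E[(|I|-s)^+]\le2n\,\mathbb E|I|+\mathbb E[I^2].$$
Thus $J_{0,b}(-n)-J^*(-n)\ge\gamma n-O(1)$, which is positive for large $n$.

Multiplying $g$ by $2/q$ preserves this comparison and gives the stated properties of $f''$. Lemma 2.1(2) supplies the offer. ∎

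This construction uses a large initial backlog. For a well-stocked buyer, a gain requires jumps. The following proposition adapts the argument of [4] and is proved in Appendix A.4.

**Proposition 5.3.** If $X$ has no jumps and $x\ge b$, then $J_{a,b}(x)\le J^*(x)$ for every cost satisfying Assumption 2.2.

With jumps, even a bound up to a constant factor can fail.

**Theorem 5.4.** Suppose that there are $\theta,c_0,s_0>0$ such that $\psi(-\theta)<q$ and the Lévy measure of $D$ dominates $c_0e^{-\theta s}s^{-2}ds$ on $(s_0,\infty)$. Fix $\lambda>0$ and $b\le x$. For every $C>0$, there are a cost satisfying Assumption 2.2 and an offer, with rate $\lambda$ and upper barrier $b$, that earns more than $C\,J^*(x)$.

The hypothesis holds, for example, for inverse Gaussian jumps, whose Lévy density is proportional to $e^{-\theta s}s^{-3/2}$, whenever $q>\psi(-\theta)$.

*Proof.* The function $Q$ is positive, continuous and non-decreasing, with $Q(-\infty)=0$. Take
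$$g=\min(n,1/Q)\ \text{ on }(-\infty,b),\qquad g=-1\ \text{ on }[b,\infty).$$
The corresponding $f$ satisfies Assumption 2.2. Since $\ell\le g$, we have $J^*(x)\le1$.

First let $a=-\infty$. Then $J_{-\infty,b}(x)=m(b)\,\mathbb E_x[R(\mathbf e)]$, where the second factor is positive and independent of $n$. On the event that no deal precedes $\mathbf e$, we have $Y(\mathbf e)=X(\mathbf e)$. By monotone convergence,
$$\liminf_{n\to\infty}m(b)\ge-1+\int_0^\infty qe^{-pt}\,\mathbb E\Big[\frac1{Q(b+X(t))};X(t)<0\Big]dt.\tag{5.2}$$

Separate the jumps larger than $s_0$ from the rest of $X$. For $t\in[1,2]$, restrict to the event that exactly one such jump has occurred and the rest of $X(t)$ is at most $s_1$, where $s_1>s_0$ is large. This bounds the integral in (5.2) below by a positive multiple of
$$E_1:=\int_{s_1}^\infty\frac{e^{-\theta s}s^{-2}}{Q(b+s_1-s)}\,ds.$$
On the other hand, $\mathbb E[e^{-\theta I}]\,\mathbb E[e^{-\theta S}]=q/(q-\psi(-\theta))$ is finite, so
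$$E_2:=\int_{s_1}^\infty e^{\theta s}Q(b+s_1-s)\,ds\le\theta^{-2}\,\mathbb E[e^{\theta(b+s_1-x-I)}]<\infty.$$
The Cauchy–Schwarz inequality gives $E_1E_2\ge(\int_{s_1}^\infty s^{-1}ds)^2=\infty$. Hence $E_1=\infty$.

Choose $n$ so that $J_{-\infty,b}(x)>C$. By dominated convergence, $J_{a,b}(x)>C$ and $m(b)>0$ for some finite $a<b$. Lemma 2.1(2) supplies the offer. ∎

## 6. An example with quadratic cost

The costs in Section 5.1 were constructed for the purpose. Discounts can also be profitable for the cost $f(x)=x^2$ used in the numerical study of [16]. Let $c=0$ and $X(t)=x+\delta t-D_0(t)$, where $D_0$ is a compound Poisson process with rate $\alpha$ and exponential jumps of mean one.

**Proposition 6.1.** For all $\alpha,q>0$, there are $x$ and $\lambda$ such that, for every sufficiently small $\delta>0$, some offer with rate $\lambda$ earns more than $J^*(x)$.

*Proof.* Dropping the factor $2/q$, we take $g(y)=-y$. We first set $\delta=0$ and use the last expression in (3.1) to define the profits.

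Put $\Delta=D_0(\mathbf e)$, $\rho=\alpha/(\alpha+q)$ and $\xi=1-\rho$. Then $\mathbb P(\Delta>s)=\rho e^{-\xi s}$ for $s\ge0$. We have $J_v=-vQ(v)$, where
$$Q(v)=\frac\rho\xi e^{\xi(v-x)}\quad(v\le x),\qquad Q(v)=v-x+\frac\rho\xi\quad(v\ge x).$$
For $\xi x\in[-1,-\rho]$, the maxima of $J_v$ on these two half-lines are attained at $a=-1/\xi$ and $b=(x-\rho/\xi)/2$. Their values satisfy
$$\xi^2J_a=\rho e^{-1-\xi x},\qquad \xi^2J_b=(\rho-\xi x)^2/4.$$
Thus $J_a<J_b$ at $\xi x=-1$, and $J_a>J_b$ at $\xi x=-\rho$. Choose $x$ in between with $J_a=J_b=J^*$. Then $a<x<b$.

Now expand $J_{a,b}$ in the number of deals before $\mathbf e$. With no deal, the payoff is that of the barrier $a$. In the first-order term, a single deal splits the horizon into two independent exponential periods, with demands $\Delta_1$ and $\Delta_2$ distributed as $\Delta$. The deal matters only if $\Delta_2<b-a$. It then replaces the payoff $g(a)(a-x+\Delta_1+\Delta_2)^+$ by $g(b-\Delta_2)(b-x+\Delta_1)^+$. All payoffs are bounded by a polynomial in the total demand. Hence $J_{a,b}=J^*+\lambda E/q+O(\lambda^2)$, where
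$$
\begin{aligned}
E&=\mathbb E\big[g(b-\Delta)Q(b)-g(a)Q(a+\Delta);\ \Delta<b-a\big]\\
&=\mathbb E\big[J_b-J_{a+\Delta}+\Delta\big(Q(b)-Q(a+\Delta)\big);\ \Delta<b-a\big].
\end{aligned}
$$
Since $J_b=J^*$ and $Q$ is strictly increasing, $E>0$. Fix a small $\lambda$ with $J_{a,b}>J^*$.

Passing to $\delta>0$ cannot increase $J^*$, because $\ell\le g$ and $Q$ decreases. By dominated convergence, $J_{a,b}$ is continuous at $\delta=0$. Lemma 2.1(2) completes the proof. ∎

We have not characterized all the costs for which discounts never pay. We also leave open whether Theorem 5.1 extends to deals of random size or to non-Poisson deal times.

## Appendix A. Proofs

### A.1. Proof of Lemma 3.2

The Laplace transform of $H$ is
$$\frac{\psi(s)-q}{(s-\Phi)(\psi(s)-p)}.$$
Multiplying by (2.1) gives $\mathcal UH=\frac q\Phi W$, since both sides are right-continuous. Integration gives the second identity.

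We use two known facts. First, $W$ is log-concave on $(0,\infty)$ and $W'/W\ge\Phi(p)$. Indeed, $W'(u)/W(u)-\Phi(p)$ is the rate of excursions higher than $u$ under an Esscher transform [11, Section 8.2]. This gives the claims about $\nu$. It also shows that
$$\frac{\overline W(u)}{W(u)}=\int_0^u\frac{W(u-s)}{W(u)}\,ds$$
is non-decreasing.

Second, by a standard exit identity (see [2]),
$$\mathbb E_u\big[e^{-p\tau_0^-+\Phi X(\tau_0^-)};\tau_0^-<\infty\big]=H(u)-\frac{\lambda W(u)}{\Phi(p)-\Phi},\qquad u\ge0.$$
The left-hand side is non-negative, so $\eta\le\Phi(p)-\Phi$. Finally, $\eta'=\eta(\nu-\eta)\ge0$. ∎

### A.2. Proof of Lemma 3.4

(i) *The killed resolvent.* Let $h$ be bounded, measurable and zero outside $[0,d)$. Put $\mathcal Rh(z)=\mathbb E_z[\int_0^\tau e^{-qt}h(X(t))dt]$. We claim that
$$\mathcal Rh=\mathcal Uk_h,\qquad k_h:=\frac\Phi q\big(C_hH-H*h\big)1_{[0,d)},\qquad C_h:=\frac{(H*h)(d)}{H(d)}.\tag{A.1}$$

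Let $w=\mathcal Uk_h$. By Lemma 3.2 and $k_h(d-)=0$,
$$w=C_hW-W*h\quad\text{on }(-\infty,d].\tag{A.2}$$
Put $\tilde h=h-\lambda w1_{[0,d)}$. By (3.2), $k_h'=\Phi k_h-\frac\Phi q\tilde h$ almost everywhere on $(0,d)$. Hence $qk_h(s)=\mathbb E[\tilde h(s+S)]$ for $s\ge0$, and so
$$w(z)=\frac1q\,\mathbb E[\tilde h(z+I+S);z+I\ge0]=\mathbb E_z\Big[\int_0^{\tau_0^-}e^{-qt}\tilde h(X(t))\,dt\Big].$$

For bounded measurable $j$, the compensation formula gives
$$\mathbb E_z[e^{-q\tau}j(X(\tau));\tau\in\mathcal T]=\lambda\mathcal R[j1_{[0,d)}](z).\tag{A.3}$$
Splitting the integral for $w$ at time $\tau$ therefore yields $w=\mathcal R\tilde h+\lambda\mathcal R[w1_{[0,d)}]=\mathcal Rh$. This proves (A.1). Part 2 of the lemma follows from (A.2) and (A.3) with $h=1_{[d-\beta,d)}$.

(ii) *Expected sales.* For $u,s\ge0$, define
$$M(u,s):=\lambda\big(\overline W(u)H(s)-\overline W(s)H(u)\big),\qquad k(s):=\frac{M(d,s)}{H(d)}.$$
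By (3.2) and (3.3),
$$M(s,s)=0,\qquad \partial_uM(u,s)=H(u)\big[\eta(u)+\Phi\kappa_{\eta(u)}(s)\big].\tag{A.4}$$

By (A.3),
$$\phi_d(z)-G(z)=\mathbb P_z(\tau<\mathbf e\le\tau_0^-)=\lambda\mathcal R[(1-G)1_{[0,d)}](z).$$
Since $H*(1-G)=\mathcal U\overline H=\frac q\Phi\overline W$, formula (A.1) gives
$$H(d)\phi_d=\mathcal U\big[H(d)1_{(-\infty,0)}+M(d,\cdot)1_{[0,d)}\big].\tag{A.5}$$
On $[0,d]$, we have $k-\kappa_{\eta(d)}=\eta(d)\big(\frac{\overline W(d)}{W(d)}H-\overline H\big)$, and $k(d)=0$. Part 1 now follows from Lemma 3.2.

Similarly, let $\widehat\phi_d(z)=\mathbb E_z[e^{-q\tau};\tau\in\mathcal T]$. Formulas (A.1), (A.3) and (3.2) give
$$\frac q\lambda\widehat\phi_d=\mathcal U\Big[\Big(1-\frac H{H(d)}-k\Big)1_{[0,d)}\Big].\tag{A.6}$$

(iii) *The inventory distribution.* Put $Z=1+p\overline W$. By [16, Proposition A.4] and monotone convergence, for $0\le z\le d$ and bounded measurable $h\ge0$ on $[0,\infty)$,
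$$
\begin{aligned}
\mathbb E_z[h(Y(\mathbf e))]={}&-q(W*h)(z)-\lambda(W*h)(d)\\
&+\frac{qZ(z)+\lambda Z(d)}{p\,\Theta(d)}\Big[\mathbb E[h(S)]+\lambda\Phi\int_0^de^{-\Phi u}(W*h)(u)\,du+\lambda e^{-\Phi d}(W*h)(d)\Big].
\end{aligned}
$$
For $h=1_{(y,\infty)}$ with $y\ge0$, the square bracket equals $e^{-\Phi y}\Theta((d-y)^+)$. In particular,
$$
\begin{aligned}
\mathbb P_0(Y(\mathbf e)>d-\beta)&=\frac{H(\beta)}{H(d)}+k(\beta),\\
\mathbb P_d(Y(\mathbf e)>d-\beta)&=\mathbb P_0(Y(\mathbf e)>d-\beta)+\frac q\lambda k(\beta).
\end{aligned}\tag{A.7}
$$
Both laws are atomless, and both tails are proportional to $e^{-\Phi y}$ for $y\ge d$. Part 3 follows, because
$$\Lambda_z=\big(\phi_d(z)-\widehat\phi_d(z)\big)\,\mathbb P_0(Y(\mathbf e)\in\cdot)+\widehat\phi_d(z)\,\mathbb P_d(Y(\mathbf e)\in\cdot).$$

Substitute (A.5)–(A.7) into this identity and use $k(s)H(\beta)-k(\beta)H(s)=-M(s,\beta)$. We obtain
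$$H(d)F_d=\mathcal U\Big[\big(H(\beta)+M(d,\beta)\big)1_{(-\infty,0)}+\big(M(d,\beta)-M(\cdot,\beta)\big)1_{[0,d)}\Big].\tag{A.8}$$
At each fixed argument $s$, the functions inside $\mathcal U$ in (A.5) and (A.8) are absolutely continuous in $d$. No jump occurs at $d=s$, since the coefficient of $1_{[0,d)}$ vanishes there. Their derivatives are given by (A.4) and $H'=H(\eta+\Phi)$. Fubini's theorem proves part 4. ∎

### A.3. Proof of Lemma 2.1(2)

Up to a constant that does not depend on $\pi$, the buyer's cost is
$$C^\pi+J^\pi(x),\qquad C^\pi:=\mathbb E_x\big[f(Y^\pi(\mathbf e))/q+cY^\pi(\mathbf e)\big].$$
Let $Y$ and $R$ refer to $\pi^{a,b}$. By convexity and (3.1),
$$C^\pi-C^{\pi^{a,b}}\ge J_{a,b}(x)-\mathbb E_x[g(Y(\mathbf e))R^\pi(\mathbf e)].$$
The last expectation is well defined, because $g(Y)\le g(a)$ and $\mathbb E_x[R^\pi(\mathbf e)]<\infty$. Applying the strong Markov property of $Y$ at the ordering times of $\pi$ gives
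$$\mathbb E_x[g(Y(\mathbf e))R^\pi(\mathbf e)]=\mathbb E_x\Big[\int_{[0,\infty)}e^{-qt}m(Y(t))\,dR^\pi(t)\Big]\le J^\pi(x).$$
The inequality holds because $m$ is non-increasing, $Y\ge a$ at all times, and $Y\ge b$ on $\mathcal T$. This proves optimality.

Suppose that $a<b$ and $m(b)>g(\infty)$. Then $g$ is not constant on $(a,\infty)$. By (A.4), $k(\beta)>0$ for $\beta<d$. Hence (A.7) and the exponential tails give $\mathbb P_b(Y(\mathbf e)>y)>\mathbb P_a(Y(\mathbf e)>y)$ for all $y>a$. It follows that $m(b)<m(a)\le g(-\infty)$, so the prices form an offer. ∎

### A.4. Proof of Proposition 5.3

Here $-I$ is exponential with rate $\xi>0$, where $\psi(-\xi)=q$. For $h\in C_c^1(\mathbb R)$, put
$$u(z):=\mathbb E_z[h(X(\mathbf e))-h(Y(\mathbf e))]=\mathbb E_z[h(X(\mathbf e));\tau<\mathbf e]-\Lambda_z(h).$$
We have $Y(\mathbf e)=X(\mathbf e)\vee\widehat Y$, where $\widehat Y=\sup_{s\le\mathbf e}(B(s)+X(\mathbf e)-X(s))$ does not depend on $z$. Also $\{\tau<\mathbf e\}=\{X(\mathbf e)<\widehat Y\}$ almost surely. The right derivative of $u$ is therefore $\mathbb E_z[h'(X(\mathbf e));\tau<\mathbf e]$.

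For $z\ge b$, continuity of the paths gives $u(z)=e^{-\xi(z-b)}u(b)$ and $\Lambda_z=e^{-\xi(z-b)}\Lambda_b$. Thus $u+u'/\xi=0$ at $x$, which means that
$$\Lambda_x(h)=\mathbb E_x[(h+h'/\xi)(X(\mathbf e));\tau<\mathbf e]=\mathbb E_x[e^{-q\tau}h(X(\tau)+S')].$$
Here $S'$ is an independent copy of $S$, and we used $\mathcal U(h+h'/\xi)=h$.

This identifies the measure $\Lambda_x$, so $\Lambda_x(g)=\mathbb E_x[e^{-q\tau}\ell(X(\tau))]$. For $v\le x$, we have $Q(v)=e^{-\xi(x-v)}/\xi$. Therefore
$$J_{a,b}(x)=\frac{\Lambda_x(g)}\xi=\mathbb E_x\big[e^{-q\tau-\xi(X(\tau)-x)}J_{X(\tau)}(x);\tau<\infty\big]\le J^*(x),$$
by optional stopping of the positive martingale $e^{-qt-\xi(X(t)-x)}$. ∎
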